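# The Exact Minimax Regret of High-dimensional Kernelized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernelized contextual bandits whose horizon $T=d^\gamma$ is polynomial in the context dimension $d$. Earlier work gave conditions for sublinear regret in this regime. We determine the minimax regret, including its leading constant, for contexts uniform on the sphere and a reward function in the RKHS ball of an inner-product or radial kernel. The result holds for every $\gamma>1$ that is not an odd integer and for up to $\exp(d^c)$ arms, and it extends to lenient regret. The minimax regret is proportional to the expected maximum of $K$ Gaussian variables, although the ball contains rewards with much heavier tails. The reason is a decomposition theorem: everything non-Gaussian about a reward function has a short description and can be learned at negligible cost. Explore-then-commit with a linear smoother, such as kernel interpolation, cannot exploit this. It can lose a factor polynomial in $d$ even when exploration is free.

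## 1. Introduction

In a contextual bandit problem, a learner repeatedly sees $K$ arms described by context vectors, plays one, and observes a noisy reward. Its regret is the reward lost relative to a player who knows how rewards depend on contexts. Kernel methods allow this dependence to be nonlinear: the reward function need only have bounded norm in a reproducing kernel Hilbert space (RKHS) (Krause and Ong, 2011; Valko et al., 2013). Most of the theory treats the dimension $d$ as a constant.

Iwazaki, Komiyama and Imaizumi (2025) let $d$ grow as a power of $T$ and used the scaled kernels $h(\langle x,x'\rangle/d)$ and $h(\|x-x'\|^2/d)$. They analysed explore-then-commit (EtC) with a kernel interpolator. They proved sublinear regret for low-rank context covariances, and bounded the lenient regret, which ignores losses below a tolerance. These are upper bounds for one algorithm. They leave open how much regret is unavoidable, and whether acting on a fitted kernel regressor is the right strategy.

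In regression, both questions have exact answers. The minimax risk is known with its constant, and a linear smoother attains it (Pinsker, 1980; Lu et al., 2024). Two obstacles keep this theory from carrying over to bandits.

First, regret depends on the tails of the reward as well as its variance. The maximum of a unit-variance polynomial of degree $\ell$ over $K$ contexts can have order $(\log K)^{\ell/2}$. Second, the low-degree part of the reward can be polynomially larger than the optimal per-round regret. This makes uniform exploration expensive and confines good policies to irregular sets of contexts of measure about $1/K$.

Our contributions are as follows.

- **The exact minimax regret.** Let $m_K$ be the expected maximum of $K$ standard Gaussians, $B$ the RKHS radius, $\sigma^2$ the noise variance, and $h_\ell$ the $\ell$-th Taylor coefficient of $h$. For $T=d^\gamma$, the minimax regret is asymptotic to
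$$
m_KB\sqrt{h_\ell\,\ell!}\;T d^{-\ell/2}\quad(2\ell-1<\gamma<2\ell),\qquad 0.4939\ldots\cdot m_K\,\sigma\sqrt{Td^\ell/\ell!}\quad(2\ell<\gamma<2\ell+1).
$$
We also determine the transition at $\gamma=2\ell$. The same algorithm is optimal for lenient regret at every tolerance.

- **A decomposition of the RKHS ball.** Up to a negligible error, every reward is the sum of a function from a short list and a remainder that acts as independent Gaussian noise. The approximation holds far enough into the tails to control a maximum over $\exp(d^c)$ arms.

- **A separation from regression.** For $2\ell-1<\gamma<2\ell$, EtC with any linear smoother loses a factor of order at least $(\log K)^{(\ell-1)/2}$.

The main theorem concerns a reward function common to all arms, as in Valko et al. (2013). For arm-specific functions, we obtain the exact regret when $2\ell-1<\gamma<2\ell$ and $K$ is fixed.

Section 2 gives the model, Section 3 the algorithm, and Section 4 the results. Section 5 lists what remains open. Complete proofs are in the appendices.

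### 1.1. Related work

**Kernel bandits:** Information-gain bounds (Valko et al., 2013; Ma and Scarlett, 2026) do not identify leading constants. Reductions to regression (Foster and Rakhlin, 2020) also pay a factor polynomial in $K$.

**Exact asymptotics:** The closest bandit result is by Singhvi, Zou and Bhattacharjee (2026). They compute the optimal Bayes regret for linear rewards with a Gaussian prior, fixed $K$ and $T\propto d$, and note that it does not give minimaxity. Their regret curve has the same form as ours, and our lower bound extends their posterior-mean argument. Manikantan and Bhattacharjee (2026) show that selection among subexponentially many arms preserves the bulk spectrum of a Gaussian design. We use an analogue for polynomial features. In regression, the alternation of plateaus and slopes was found by Lu et al. (2023, 2024).

**Structure of polynomials:** Decompositions into structured and nearly Gaussian parts appear in Kane (2012), De and Servedio (2014) and Jones (2026). We use De and Servedio's notion of regularity and the iteration of Frieze and Kannan (1999). We additionally need the remainder to behave independently of a much larger function, on exponentially rare events.

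**Policy selection:** Our selection subroutine treats decision rules as arms of a linear bandit (Hanna et al., 2023) and eliminates them using robust estimates (Camilleri et al., 2021). Its analysis uses random subspaces, in the spirit of Klartag and Regev (2011) and Ghazi et al. (2018).

## 2. Preliminary

### 2.1. Notation

Let $P$ be the uniform law on $\Omega=\{x\in\mathbb R^d:|x|^2=d\}$. Throughout, $X,X_1,X_2,\dots\sim P$ and $Z,Z_1,Z_2,\dots\sim N(0,1)$ are independent of each other and of all data. We put $m_K=\mathbb E\max_{i\le K}Z_i$ and $\pi g=\int g\,d\pi$. The $L^p$ norm is $\|\cdot\|_p$, and
$$\|g\|_{\max}=\big(\mathbb E\max_{i\le K}g(X_i)^2\big)^{1/2}.$$

Let $V_j$ be the space of spherical harmonics of degree $j$, with dimension $D_j\sim d^j/j!$. We write $f_j$ for the projection of $f$ on $V_j$, and $f_{<j}$, $f_{>j}$ for the corresponding sums.

### 2.2. Problem setup

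In round $t\le T$, the learner sees $K\ge2$ independent contexts $X_{t,1},\dots,X_{t,K}\sim P$. It chooses an arm $I(t)$ and observes
$$Y_t=f(X_{t,I(t)})+\xi_t,$$
where the $\xi_t\sim N(0,\sigma^2)$ are independent. The learner knows everything except $f$.

The function $f$ lies in the ball $\mathcal F$ of radius $B$ in the RKHS of $h(\langle x,x'\rangle/d)$. If $\mu_j$ is the eigenvalue of this kernel on $V_j$, then
$$\mathcal F=\Big\{f:\sum_j\|f_j\|_2^2/\mu_j\le B^2\Big\}.$$

Let $r(t)=\mathbb E[\max_if(X_{t,i})-f(X_{t,I(t)})]$. For $\Delta\ge0$, define
$$\mathcal R_\Delta=\inf_{\text{policies}}\ \sup_{f\in\mathcal F}\ \sum_{t=1}^T(r(t)-\Delta)_+ .$$
Thus $\mathcal R_0$ is the minimax regret. For $\Delta>0$, the sum is the lenient regret used by Iwazaki et al. (2025).

A single degree $\ell\ge1$ will govern the answer. Put $D=D_\ell$, and identify $V_\ell$ with $\mathbb R^D$ through an orthonormal basis $\phi:\Omega\to\mathbb R^D$. Define
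$$\bar\rho=B\sqrt{\mu_\ell},\qquad \nu_t=\sigma\sqrt{D/t}\quad(\nu_0=\infty),\qquad \varepsilon=\min(\bar\rho,\nu_T).$$
Here $\bar\rho$ is the largest possible norm of $f_\ell$, and $\nu_t$ is the noise level at which $t$ samples reveal $f_\ell$. We also use
$$\Lambda=\log(KT),\qquad \eta=\Lambda^{-\ell-10},\qquad \zeta=(\Lambda/d)^{(\ell+1)/2}.$$

## 3. Shrink-and-Select

A *rule* is a possibly randomized map from $K$ contexts to an arm. The law $\pi$ of the context it selects satisfies $\pi\le KP$, and its *value* is $\pi f$.

The algorithm has two ingredients. The first is a finite list $\mathcal A$ of pairs $(a,\rho)$, given by Proposition 4.2. The polynomial $a$ is a guess for the structured part of $f$, and $\rho$ is a guess for the norm of the remainder. The second is an elimination procedure, Select, which competes with the best of finitely many rules (Lemma 4.3).

The remainder is estimated from all past data. After $t$ rounds, let $\mathbf X$ and $\mathbf Y$ be the selected contexts and rewards, and let $\Phi\in\mathbb R^{t\times D}$ have rows $\phi(X_{s,I(s)})^\top$. Put $\hat\Sigma=\Phi^\top\Phi/t$. Let $\Pi$ be its spectral projector for $[1-\eta,1+\eta]$. Let $M$ equal $\hat\Sigma^{-1}$ on the range of $\Pi$ and zero on $\ker\Pi$. Define
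$$\hat v_{a,w}=t^{-1}M\Phi^\top(\mathbf Y-a(\mathbf X))+w,\qquad w\in\mathcal N_t. \tag{1}$$
Here $\mathcal N_t\ni 0$ is a maximal $1/T$-separated subset of the ball of radius $T$ in $\ker\Pi$. So we use least squares in the directions that adaptive sampling has left undistorted, and we guess the others.

**Algorithm 1 (Shrink-and-Select).** Let $t_0=0$, $t_1=1$ and $t_{m+1}=\min\{T,\lceil(1+1/\Lambda)t_m\rceil\}$. At each $t=t_m<T$:

1. For each $(a,\rho)\in\mathcal A$ with $\nu_t>\Lambda\rho$, list the rule that maximizes $a(X_i)+\rho Z_i/\Lambda$.
2. For each other $(a,\rho)\in\mathcal A$ and each $w\in\mathcal N_t$, list the rule that maximizes
$$a(X_i)+\frac{\rho^2}{\rho^2+\nu_t^2}\,\hat v_{a,w}(X_i).$$
3. Run Select on the listed rules in rounds $t_m+1,\dots,t_{m+1}$.

There are $O(\Lambda^2)$ epochs. The lists are exponentially long, so the algorithm is not computationally efficient.

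## 4. Theoretical Analysis

### 4.1. Assumption and kernels

**Assumption 4.1.** The quantities $h$, $B>0$, $\sigma>0$ and $\ell$ are fixed, and the following hold.

(i) $h(t)=\sum_{j\ge0}h_jt^j$ with all $h_j\ge0$, $h_\ell>0$ and $h(1)\le1$.

(ii) $\Lambda^Ad^{2\ell-1}\le T\le\Lambda^{-A}d^{2\ell+1}$, where $A$ is a sufficiently large constant depending only on $\ell$.

On $\Omega$ we have $|x-x'|^2/d=2-2\langle x,x'\rangle/d$. Hence (i) covers the Gaussian kernel and its scale mixtures, including the Laplace, Matérn and rational quadratic kernels, for every $\ell$.

Assumption 4.1 is in force from now on, and $d$ is large. Constants $C$ and $O(\cdot)$ may depend on $h,B,\sigma,\ell$. The exponent in $\Lambda^{O(1)}$ depends only on $\ell$, and not on $A$.

### 4.2. Decomposition and estimation error

For a function $a$, put
$$G_a(s)=\mathbb E\max_{i\le K}\{a(X_i)+sZ_i\}.$$
This function is nondecreasing and $m_K$-Lipschitz on $[0,\infty)$.

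**Proposition 4.2 (Decomposition).** There is a set $\mathcal A$ of pairs $(a,\rho)$, with $a$ a polynomial of degree at most $\ell$ and $0\le\rho\le\bar\rho$, such that $\log|\mathcal A|\le\Lambda^{O(1)}d^{\ell-1}$ and the following holds. Every $f\in\mathcal F$ can be written as
$$f=a+\rho u+f^{\rm err},\qquad (a,\rho)\in\mathcal A,\quad u\in V_\ell,\quad\|u\|_2=1,\quad\|f^{\rm err}\|_{\max}\le C\zeta,$$
where, for all $|\lambda|\le2\rho$ and $s\in\mathbb R$,
$$\Big|\mathbb E\max_{i\le K}\{a(X_i)+\lambda u(X_i)+sZ_i\}-G_a\big(\sqrt{\lambda^2+s^2}\big)\Big|\le\Lambda^{-4}|\lambda|+C/T. \tag{2}$$

The error in (2) does not scale with $a$, which may be polynomially larger than $\rho u$. The description length of $a$ is smaller than $D$ by a factor of almost $d$.

**Lemma 4.3 (Selection).** For every finite set $\mathcal P$ of rules and every $n\le T$, there is an $n$-round procedure Select with the following properties. It runs in $O(\Lambda)$ phases whose lengths depend only on $n$, and within each phase it plays a fixed mixture of rules from $\mathcal P$. For every $f\in\mathcal F$, its expected total loss against the best rule in $\mathcal P$ is at most
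$$C\Lambda^\ell\Big(\sqrt{n(\log|\mathcal P|+\Lambda)}+n\zeta\Big).$$

**Lemma 4.4 (Estimation error).** Decompose $f$ as in Proposition 4.2. Let $t$ be the start of an epoch with $\nu_t\le\Lambda\bar\rho$. Then $\mathbb E\dim\ker\Pi\le\Lambda^{O(1)}D/\sqrt d$. Moreover, on an enlarged probability space there are $W\sim N(0,I_D)$ and a random $w\in\mathcal N_t$ such that
$$\mathbb E\big\|\hat v_{a,w}-\rho u-\nu_tW/\sqrt D\big\|_2\le C(\eta\nu_t+\zeta).$$

### 4.3. Exact minimax regret

Define
$$L(\rho,\nu)=\rho-\frac{\rho^2}{\sqrt{\rho^2+\nu^2}},\qquad \psi(z)=\int_0^1L(z,s^{-1/2})\,ds=z-\sqrt{1+z^2}+\frac{\operatorname{arsinh}z}{z}.$$
The quantity $m_KL(\rho,\nu)$ is the optimal regret for choosing among $K$ independent $N(0,\rho^2)$ values observed in $N(0,\nu^2)$ noise. The maximum of $\psi$ is $\psi^*=0.4939\ldots$, attained near $z=1.56$.

**Theorem 4.5 (Minimax regret).** Under Assumption 4.1,
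$$\mathcal R_0=\big(1+O(1/\Lambda)\big)\,m_K\,\sigma\sqrt{DT}\,\max_{0<z\le\bar\rho/\nu_T}\psi(z),$$
and Algorithm 1 attains this value.

*Proof sketch.* By Proposition 4.2 and Lemma 4.4, one listed rule faces nearly the Gaussian choice problem above. Select matches that rule at a cost of lower order. For the lower bound, we put a Gaussian prior on $V_\ell$ and show that the posterior mean has nearly Gaussian maxima under every policy. The full proof is in Appendix B.

**Corollary 4.6.** Let $T=d^{\gamma+o(1)}$ with $|\gamma-2\ell|<1$, and suppose Assumption 4.1(i) holds. There is $c=c(\gamma)>0$ such that, uniformly in $2\le K\le\exp(d^c)$:

(i) If $\gamma<2\ell$, then $\mathcal R_0\sim m_KB\sqrt{h_\ell\,\ell!}\;Td^{-\ell/2}$.

(ii) If $T\sim\alpha d^{2\ell}$, then $\mathcal R_0\sim m_K\sigma\sqrt{Td^\ell/\ell!}\,\max\{\psi(z):0<z\le B\,\ell!\sqrt{\alpha h_\ell}/\sigma\}$.

(iii) If $\gamma>2\ell$, then $\mathcal R_0\sim\psi^*m_K\sigma\sqrt{Td^\ell/\ell!}$.

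**Remark (Other covariances).** The value in (iii) depends on neither $h$ nor $B$. It therefore also holds for the inner-product kernel with contexts $\Sigma^{1/2}X$, whenever $c_0I\preceq\Sigma\preceq I$ for a fixed $c_0>0$. Indeed, $h(x^\top\Sigma x'/d)$ lies between $h(c_0\langle x,x'\rangle/d)$ and $h(\langle x,x'\rangle/d)$ in the positive definite order, so the three RKHS balls are nested.

### 4.4. Lenient regret

**Theorem 4.7 (Minimax lenient regret).** Under Assumption 4.1, uniformly in $\Delta\ge0$,
$$\mathcal R_\Delta=\max_{0\le\rho\le\bar\rho}\ \sum_{t=0}^{T-1}\big(m_KL(\rho,\nu_t)-\Delta\big)_+ +O(m_KT\varepsilon/\Lambda).$$
Algorithm 1 attains this value for all $\Delta$ simultaneously.

The error term is $O(\mathcal R_0/\Lambda)$. The theorem is thus informative for tolerances on the scale of the optimal per-round regret.

### 4.5. Explore-then-commit and arm-specific rewards

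A *linear EtC policy* first plays $n\le T$ rounds without looking at contexts or rewards. Afterwards it plays the arm with the largest index $b_i+\sum_{s\le n}\omega_{i,s}Y_s$, breaking ties by arm number. The coefficients may depend on all contexts seen so far, but not on rewards. Examples are kernel interpolation and kernel ridge regression, with any kernel and penalty chosen without looking at rewards.

**Theorem 4.8 (Linear smoothers).** In the setting of Corollary 4.6(i), let $K\to\infty$. Every linear EtC policy has worst-case regret at least
$$(1-o(1))\,\frac{(2\log K)^{(\ell-1)/2}}{\sqrt{\ell!}}\;\mathcal R_0 .$$

The proof bounds the regret in each round separately, so the loss persists even with $T$ free exploration samples. For $\ell\ge2$ and $\log K\asymp d^c$, the factor is a power of $d$.

**Theorem 4.9 (Arm-specific rewards).** In the setting of Corollary 4.6(i), fix $K$ and let each arm have its own reward function $f^{(i)}\in\mathcal F$. The minimax regret is still asymptotic to $m_KB\sqrt{h_\ell\,\ell!}\;Td^{-\ell/2}$.

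## 5. Conclusion

The minimax regret of high-dimensional kernelized contextual bandits equals, to first order, the value of an explicit Gaussian choice problem. Heavy-tailed rewards do not increase it, because they are simple enough to be learned separately. Linear smoothers fitted to passive data miss this structure, although they are optimal for regression.

Three questions remain open. We do not determine the constant when $T$ is within a factor $\Lambda^A$ of an odd power of $d$. For arm-specific rewards outside Theorem 4.9, the allocation of samples among arms must also be optimized. We also do not know whether an efficient algorithm attains the constant.

## Appendix A. Details of Proposition 4.2

### A.1. Standard facts

Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$. The reproducing kernel of $V_j$ is $D_jQ_j(\langle x,x'\rangle/d)$. Hence $|\phi(x)|^2=D$, $\|Q_j(\langle x,\cdot\rangle/d)\|_2=D_j^{-1/2}$, and $\|v\|_\infty\le\sqrt{D_j}\|v\|_2$ on $V_j$. The numbers $D_j\ge\binom dj$ are nondecreasing in $j$.

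We have $\sum_j\mu_jD_j=h(1)\le1$. By Cauchy–Schwarz, every $f\in\mathcal F$ satisfies
$$\|f\|_\infty\le\sum_j\sqrt{D_j}\|f_j\|_2\le B. \tag{3}$$
Each $t^n$ is a convex combination of $Q_0,\dots,Q_n$, and $Q_j(t)\to t^j$ as $d\to\infty$. Dominated convergence gives $\mu_\ell D\to h_\ell$, so $\bar\rho\sim B\sqrt{h_\ell\,\ell!}\,d^{-\ell/2}$. Assumption 4.1(ii) then implies $\Lambda^A\le d$ and
$$\frac{\Lambda^{\ell/2}}T\le\zeta\le C\Lambda^{(\ell+1-A)/2}\varepsilon,\qquad d^{\ell-1}\le C\Lambda^{-A}T\varepsilon^2,\qquad\sum_{t=0}^{T-1}\min(\bar\rho,\nu_t)\le3T\varepsilon. \tag{4}$$

We use the following inequalities, in which $p\ge2$.

- **Hypercontractivity** (Nelson, 1973; Beckner, 1992). A polynomial $g$ of degree $j$, on Gaussian space or on $\Omega$, satisfies $\|g\|_p\le(p-1)^{j/2}\|g\|_2$. The Gaussian noise operator $\mathsf T_\omega$ with correlation $\omega$ satisfies $\|\mathsf T_\omega w\|_p\le\|w\|_{1+\omega^2(p-1)}$.
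- **Maxima.** The largest absolute value of at most $e^p$ random variables has $L^p$ norm at most $e$ times the largest of their $L^p$ norms. In particular, $\|g\|_{\max}\le e\|g\|_\Lambda$, and $\|g\|_{\max}\le e\Lambda^{j/2}\|g\|_2$ for polynomials of degree $j$.
- **Gaussian Poincaré inequality** (Pisier, 1986). A locally Lipschitz $F$ of polynomial growth satisfies $\|F-\mathbb EF\|_p\le C\sqrt p\,\||\nabla F|\|_p$.
- **Gaussian comparison** (Chatterjee, 2005). Suppose two Gaussian vectors in $\mathbb R^K$ have equal means, and the variances of their coordinate differences agree within $\kappa$. Then their expected maxima agree within $\sqrt{\kappa\log K}$.

**Lemma A.1.** Every $f\in\mathcal F$ satisfies $\|f_{>\ell}\|_{\max}\le C\zeta$.

*Proof.* By (3), it suffices to bound $\|v\|_\Lambda/(\sqrt{D_j}\|v\|_2)$ by $C\zeta$ for $v\in V_j$ and $j>\ell$. For $j\le\sqrt d$, hypercontractivity bounds this ratio by $(\Lambda j/d)^{j/2}$, which decreases in $j$ on that range. For $j>\sqrt d$, the inequality $\|v\|_\Lambda\le\|v\|_2^{2/\Lambda}\|v\|_\infty^{1-2/\Lambda}$ bounds it by $D_j^{-1/\Lambda}\le2^{-\sqrt d/\Lambda}$. ∎

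### A.2. Gaussian approximation

For $y\in\mathbb R^N$, let $S_k(y)$ be the average of its $k$ largest coordinates. Write $\mathbf Z=(Z_1,\dots,Z_N)$. The next lemma adapts the interpolation method of Nourdin, Peccati and Viens (2014).

**Lemma A.2.** Let $U_1,\dots,U_N$ be homogeneous harmonic polynomials of degree $\ell$ in a standard Gaussian vector. Suppose that $\Gamma_{ij}=\langle\nabla U_i,\nabla U_j\rangle/\ell$ satisfies $\|\Gamma_{ij}-\mathbf 1\{i=j\}\|_2\le\kappa$ for all $i,j$. Put $p=2\log N+2$. Then, for every $k$,
$$|\mathbb ES_k(U)-\mathbb ES_k(\mathbf Z)|\le Cp^{\ell/2}\sqrt\kappa,\qquad\|S_k(U)-\mathbb ES_k(U)\|_p\le C\big(p^{\ell/2}\sqrt\kappa+\sqrt{p/k}\big).$$

*Proof.* Let $\Theta=\max_{i,j}|\Gamma_{ij}-\mathbf 1\{i=j\}|$. Hypercontractivity gives $\|\Theta\|_p\le ep^{\ell-1}\kappa$. Almost everywhere, the gradient of $S_k(U)$ is an average of $k$ of the vectors $\nabla U_j$. Its squared length is therefore at most $\ell(1/k+\Theta)$, and the Poincaré inequality gives the second claim.

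The first claim is trivial for $k=N$. For $k<N$ and $\beta>0$, compare $S_k(y)=\min_b\{b+k^{-1}\sum_j(y_j-b)_+\}$ with
$$S(y)=\min_b\Big\{b+\frac1{k\beta}\sum_j\log\big(1+e^{\beta(y_j-b)}\big)\Big\}.$$
Shifting $b$ by $(\log N)/\beta$ and using $\log(1+e^z/N)\le z_++1/N$ gives $0\le S-S_k\le p/\beta$.

At the minimizer, let $s_j=(1+e^{-\beta(y_j-b)})^{-1}$ and $r_j=s_j(1-s_j)$. Then $\sum_js_j=k$, and implicit differentiation gives
$$\nabla^2S=\frac\beta k\Big(\operatorname{diag}(r)-\frac{rr^\top}{\sum_jr_j}\Big).$$
The absolute values of these entries sum to at most $2\beta$.

Since $U_i$ is homogeneous and harmonic, Gaussian integration by parts gives $\mathbb E[U_iF]=\mathbb E\langle\nabla U_i,\nabla F\rangle/\ell$. Consequently,
$$\Big|\frac d{dt}\mathbb ES(\sqrt t\,U+\sqrt{1-t}\,\mathbf Z)\Big|=\frac12\Big|\sum_{i,j}\mathbb E\big[\partial_{ij}S\cdot(\Gamma_{ij}-\mathbf 1\{i=j\})\big]\Big|\le\beta\,\mathbb E\Theta.$$
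Optimizing over $\beta$ proves the first claim. ∎

To apply this on the sphere, write $X=\sqrt d\,\mathbf g/|\mathbf g|$ with $\mathbf g\sim N(0,I_d)$. Let $R=|\mathbf g|^\ell/\||\mathbf g|^\ell\|_2$. Then $R$ is independent of $X$, and $\|R-1\|_p\le C\sqrt{p/d}$ for $2\le p\le d$. For $v\in V_\ell$, the function $\tilde v(\mathbf g)=Rv(X)$ is a homogeneous harmonic polynomial, and
$$\|\tilde v(\mathbf g)-v(X)\|_p\le Cp^{\ell/2}\sqrt{p/d}\,\|v\|_2. \tag{5}$$

Write $\tilde v=\langle\mathsf A_v,\mathbf g^{\otimes\ell}\rangle/\sqrt{\ell!}$, where $\mathsf A_v$ is a symmetric traceless tensor. Its Frobenius norm is $\|v\|_2$. Let $\|v\|_*$ be the largest operator norm of its $d^k\times d^{\ell-k}$ flattenings over $1\le k<\ell$, with $\|v\|_*=0$ if $\ell=1$. This is a seminorm.

By the product formula for Wiener chaos (Nourdin and Peccati, 2012), $\langle\nabla\tilde u,\nabla\tilde v\rangle/\ell$ has mean $\langle u,v\rangle$ and variance at most $C\sum_{k=1}^{\ell-1}\|\mathsf A_u\otimes_k\mathsf A_v\|_F^2$. Each contraction $\mathsf A_u\otimes_k\mathsf A_v$ is a matrix product of two flattenings. Thus
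$$\big\|\langle\nabla\tilde u,\nabla\tilde v\rangle/\ell-\langle u,v\rangle\big\|_2\le C\|u\|_*\|v\|_2. \tag{6}$$

Apply Lemma A.2 with $k=1$ to $K$ independent copies of $\tilde v/\|v\|_2$, and use (5) and (6). For every $v\in V_\ell$, this gives
$$\Big|\mathbb E\max_{i\le K}v(X_i)-m_K\|v\|_2\Big|\le C\Lambda^{\ell/2}\Big(\sqrt{\|v\|_2\|v\|_*}+\|v\|_2\sqrt{\Lambda/d}\Big). \tag{7}$$

For $\ell\ge2$, there is a set $\mathcal D_0$ of at most $\exp(Cd^{\ell-1})$ unit vectors in $V_\ell$ such that
$$\|v\|_*\le2\max_{w\in\mathcal D_0}\langle v,w\rangle. \tag{8}$$
To construct it, let $y,y'$ range over $1/4$-nets of the unit spheres on the two sides of each flattening. The functionals $v\mapsto\langle\mathsf A_v,y\otimes y'\rangle$ have norm at most one, and we normalize the nonzero ones. For $\ell=1$, set $\mathcal D_0=\emptyset$.

### A.3. Few directions depend on a given function

Put $\tau=\Lambda^{-4}$, $\delta=1/(KT)$ and $N=(KT)^4$. A *test* is a bounded measurable function $\theta$ on $\Omega$. A unit vector $u\in V_\ell$ *passes* $\theta$ if, for both signs,
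$$\mathbb E(Z-\tau-\theta(X))_+-\delta\ \le\ \mathbb E(\pm u(X)-\theta(X))_+\ \le\ \mathbb E(Z+\tau-\theta(X))_++\delta. \tag{9}$$

**Lemma A.3.** Consider a family of unit vectors with $\|u_j\|_*\le\eta$ and $|\langle u_i,u_j\rangle|\le\eta$ for $i\ne j$. If all of them fail the same test, the family has fewer than $4N$ members.

*Proof.* Otherwise, $N$ members violate the same one of the four inequalities in (9). After a common sign change, we may assume its sign is $+$. Let $\mathbf u=(u_1(X),\dots,u_N(X))$.

By Lemma A.2, (5), (6) and the Poincaré inequality for $S_k(\mathbf Z)$, every $k\ge\sqrt N$ satisfies
$$\|S_k(\mathbf u)-S_k(\mathbf Z)\|_p\le C\Lambda^{\ell/2}\big(\sqrt\eta+\sqrt{\Lambda/d}\big)+C\sqrt\Lambda\,N^{-1/4}\le\tau/e,$$
where $p=2\log N+2$. By Markov's inequality and a union bound, all these differences are at most $\tau$ outside an event $E$ of probability at most $1/N$.

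For all $y\in\mathbb R^N$ and $b\in\mathbb R$,
$$\frac1N\sum_j(y_j-b)_+=\max_{0\le k\le N}\frac kN\big(S_k(y)-b\big),$$
where the term $k=0$ is zero. Let $H=\max_j|u_j(X)|+\max_j|Z_j|$. Treating $k<\sqrt N$ separately, we obtain, simultaneously for all $b$,
$$\frac1N\sum_j(u_j(X)-b)_+\le\frac1N\sum_j(Z_j+\tau-b)_++H\,(N^{-1/2}+\mathbf 1_E).$$
The reverse inequality holds with $-\tau$ in place of $\tau$ and the last term subtracted. That term has expectation at most $2\|H\|_2N^{-1/2}\le\delta$.

Set $b=\theta(X)$ and take expectations. Both inequalities in (9) hold on average over $j$, which is a contradiction. ∎

### A.4. Proof of Proposition 4.2

**The dictionary.** For a polynomial $a$, consider the tests $(b-a)/\lambda$ with $\lambda\in\delta\mathbb Z\cap(0,1]$ and $b\in\delta\mathbb Z\cap[-1/\delta,1/\delta]$. For each test, fix a maximal family of failing vectors as in Lemma A.3. Let $\mathcal D(a)$ consist of these vectors, their negatives, and $\mathcal D_0$. Then $\log(1+|\mathcal D(a)|)\le C(d^{\ell-1}+\Lambda)$.

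Suppose that a unit vector $u$ satisfies $\langle u,w\rangle<\eta/2$ for all $w\in\mathcal D(a)$. Then $\|u\|_*\le\eta$ by (8), so by maximality $u$ passes all these tests. Multiplying (9) by $|\lambda|$ gives
$$\mathbb E(a+\lambda Z-\tau|\lambda|-b)_+-C\delta\ \le\ \mathbb E(a+\lambda u-b)_+\ \le\ \mathbb E(a+\lambda Z+\tau|\lambda|-b)_++C\delta \tag{10}$$
for $(|\lambda|,b)$ on the grid, with $a$ and $u$ evaluated at $X$.

If $\|a\|_2\le C$, then (10) extends to all $|\lambda|\le1$ and $b\in\mathbb R$. For $|b|\le1/\delta$, this follows from Lipschitz continuity. For larger $|b|$, Chebyshev's inequality shows that replacing each variable by its mean changes the expectation by at most $C\delta$, and the three means are correctly ordered.

**From (10) to (2).** Consider the maximum in (2), and let $H$ be the maximum over the arms other than $i$. The full maximum equals
$$H+\big(a(X_i)+\lambda u(X_i)-(H-sZ_i)\big)_+,$$
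and $H-sZ_i$ is independent of $X_i$. By (10), replacing $\lambda u(X_i)$ with $\lambda Z_i'\pm\tau|\lambda|$, for a fresh Gaussian $Z_i'$, gives upper and lower bounds up to $C\delta$. Doing this for all $K$ arms proves (2), since $K\delta=1/T$.

**The iteration.** Fix a $1/T$-net, of logarithmic size at most $C\Lambda d^{\ell-1}$, of the polynomials of degree less than $\ell$ with $L^2$ norm at most $B$. Start with $a$ equal to the net point nearest to $f_{<\ell}$, and with $v=f_\ell$.

As long as $\|v\|_2>1/T$ and some $w\in\mathcal D(a)$ satisfies $\langle v,w\rangle\ge\eta\|v\|_2/2$, take the power of two $\alpha$ with $\alpha\le\langle v,w\rangle<2\alpha$. Replace $(a,v)$ by $(a+\alpha w,\,v-\alpha w)$. Each step preserves $a+v$, and
$$\|v-\alpha w\|_2^2\le\|v\|_2^2-\tfrac12\langle v,w\rangle^2\le(1-\eta^2/8)\|v\|_2^2.$$
So the iteration stops after at most $C\Lambda/\eta^2$ steps, with $\|v\|_2\le\bar\rho\le1/2$ and $\|a\|_2\le C$.

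If $\|v\|_2\le1/T$, set $\rho=0$ and take any unit $u$. Then (2) is trivial. Otherwise, set $u=v/\|v\|_2$ and $\rho=\lfloor T\|v\|_2\rfloor/T$. Then (10) holds, and hence so does (2). In both cases, $f^{\rm err}$ is $f_{>\ell}$ plus a polynomial of degree at most $\ell$ and $L^2$ norm at most $2/T$. Lemma A.1 and (4) give $\|f^{\rm err}\|_{\max}\le C\zeta$.

Let $\mathcal A$ be the set of all possible outputs. Given the current $a$, a step has at most $C\Lambda|\mathcal D(a)|$ outcomes, and $\rho$ takes at most $T$ values. Thus $\log|\mathcal A|\le\Lambda^{O(1)}d^{\ell-1}$. ∎

## Appendix B. Proofs

### B.1. Proof of Lemma 4.3

In this subsection, all polynomials have degree at most $\ell$. We first find one sampling distribution from which all rules can be evaluated.

**Lemma B.1.** Let $\pi_j\le KP$ be finitely many measures of mass at most one. There are a mixture $\bar\pi$ of them and polynomials $g_j$ such that, for every $j$ and every polynomial $v$,
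$$\bar\pi g_j^2\le C\Lambda^{2\ell},\qquad|\bar\pi(g_jv)-\pi_jv|\le C\Lambda^\ell\|v\|_2/T.$$

*Proof.* For mixture weights $\lambda$, put $\bar\pi=\sum_j\lambda_j\pi_j$ and $\langle v,v'\rangle_\lambda=\bar\pi(vv')+T^{-2}\langle v,v'\rangle$. Let $g_j$ represent $v\mapsto\pi_jv$ in this inner product, and let
$$N_j(\lambda)=\langle g_j,g_j\rangle_\lambda=\pi_jg_j=\sup_v\{2\pi_jv-\langle v,v\rangle_\lambda\}.$$
Both claims follow if $\max_jN_j(\lambda)\le C\Lambda^{2\ell}$ for some $\lambda$. Each $N_j$ is convex and continuous. By the minimax theorem, it suffices to show that $S:=\sum_j\lambda_jN_j(\lambda)\le C\Lambda^{2\ell}$ for every $\lambda$.

The polynomial space has dimension at most $T$, so $T^{-2}\|g_j\|_2^2\le\|g_j\|_\infty\le\sqrt T\|g_j\|_2$. Hence $\|g_j\|_\infty\le T^3$.

Extend functions on $\Omega$ to be constant on rays, so that $P$ may be replaced by the standard Gaussian law. Let $w_j=d\pi_j/dP$, $p=3\Lambda$ and $m=\lceil4p\Lambda\rceil$. Let $\mathbf W$ be a $d\times m$ standard Gaussian matrix, and let $y,y'$ be independent and uniform on $\{\pm m^{-1/2}\}^m$. Put $J_j=\mathbb E_{y'}w_j(\mathbf Wy')$ and $\omega=\langle y,y'\rangle$. Then
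$$\mathbb E[J_j\mid\mathbf Wy]=\bar w_j(\mathbf Wy),\qquad\text{where }\bar w_j=\mathbb E_\omega\mathsf T_\omega w_j.$$

We have $0\le w_j\le K$ and $\|w_j\|_1\le1$. Hypercontractivity and the sub-Gaussianity of $\sqrt m\,\omega$ therefore give
$$\|\bar w_j\|_p\le\mathbb EK^{p\omega^2}\le\mathbb Ee^{m\omega^2/4}\le\sqrt2.$$
So $\pi_j(\bar w_j>4)\le Ke^{-p}\le T^{-3}$. Where $\bar w_j(\mathbf Wy)\le4$, the event $J_j\le8$ has conditional probability at least $1/2$. Therefore
$$\pi_j|g_j|\le1+2\,\mathbb E\big[\mathbf 1\{J_j\le8\}\,(w_j|g_j|)(\mathbf Wy)\big]. \tag{11}$$

Fix $\mathbf W$, and define a measure $\mu$ by $\mu g=\sum_j\lambda_j\mathbb E_y(w_jg)(\mathbf Wy)$. It is supported in the range of $\mathbf W$. The polynomials thus span a subspace of $L^2(\mu)$ of dimension at most $n_0=\binom{m+\ell}{\ell}\le C\Lambda^{2\ell}$.

Let $\chi$ be the sum of squares of an orthonormal basis of this subspace. Then $\mu\chi\le n_0$, and $g_j^2\le\chi\cdot\mu g_j^2$ on the support of $\mu$. Cauchy–Schwarz over $(j,y)$ gives
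$$\sum_j\lambda_j\mathbf 1\{J_j\le8\}\,\mathbb E_y(w_j|g_j|)(\mathbf Wy)\le\Big(8n_0\sum_j\lambda_j\,\mu g_j^2\Big)^{1/2}.$$
Since $\mathbb E\,\mu g_j^2=\bar\pi g_j^2\le N_j$, inequality (11) yields $S\le1+2\sqrt{8n_0S}$. Thus $S\le Cn_0$. ∎

**The procedure Select.** Phase $k=1,2,\dots$ has length $2^k$, with the last phase truncated. In each phase, apply Lemma B.1 to the surviving rules, and draw a rule from the resulting mixture in every round.

For the selected context $x$ and its reward $Y$, the variable $g_j(x)Y$ has second moment at most $C\Lambda^{2\ell}$. By Lemmas B.1 and A.1, its mean is within $C\Lambda^\ell\zeta$ of $\pi_jf$.

Let $H=\log|\mathcal P|+2\Lambda$. With probability at least $1-e^{-H}$, the median of $\lceil8H\rceil$ group means estimates $\pi_jf$ within
$$\beta_k=C\Lambda^\ell\big(\sqrt{H/2^k}+\zeta\big).$$
If the phase has too few samples to form the groups, the estimate zero has this accuracy. Discard every rule whose estimate is more than $2\beta_k$ below the largest one.

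With probability at least $1-1/T$, all estimates are accurate. In that case a best rule always survives, and every rule used in phase $k+1$ is within $4\beta_k$ of it. The failure event contributes at most $2B$ in expectation. Summing over phases proves the lemma. ∎

### B.2. Proof of Lemma 4.4

First, the law $\pi$ of any rule satisfies
$$\|\pi(\phi\phi^\top)-I\|_F^2\le C\Lambda^{2\ell}D/\sqrt d. \tag{12}$$
Indeed, the left side is the quadratic form of the kernel $D^2Q_\ell(\langle x,x'\rangle/d)^2$ at the mean-zero function $d\pi/dP-1$. By the Funk–Hecke formula, this kernel acts on $V_j$ as the scalar $D^2\mathbb E[Q_\ell^2Q_j]$. The scalar vanishes for $j>2\ell$. For $j\ge1$, it is at most $D^2\|Q_\ell\|_4^2\|Q_j\|_2\le3^\ell D/\sqrt d$. Finally, the projection $g$ of $d\pi/dP$ on degrees at most $2\ell$ satisfies
$$\|g\|_2^2=\pi g\le\|g\|_{\max}\le e\Lambda^\ell\|g\|_2.$$
This proves (12).

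The first $t$ rounds consist of at most $C\Lambda^3$ phases, with deterministic lengths $n_k$. Let $\Phi_k$ be the block of $\Phi$ from phase $k$, and put $H_k=\Phi_k^\top\Phi_k$. Given the past, the rows of $\Phi_k$ are i.i.d. and independent of that phase's noise $\xi^{(k)}$. By (12),
$$\Xi:=\frac1{tD}\sum_k\frac{\mathbb E\|H_k-n_kI\|_F^2}{n_k}\le\frac{C\Lambda^{2\ell}}{\sqrt d}+\frac{C\Lambda^3D}t\le\frac{\Lambda^{O(1)}}{\sqrt d}.$$
The last step uses $\sigma^2D/t\le\Lambda^2\bar\rho^2$. For large $A$, we have $\Xi\le\eta^2$. Cauchy–Schwarz gives $\mathbb E\|\hat\Sigma-I\|_F^2\le D\Xi$, so $\mathbb E\dim\ker\Pi\le D\Xi/\eta^2$. This is the first claim.

On an enlarged space, write $\Phi_k^\top\xi^{(k)}=\sigma H_k^{1/2}W_k$, where $W_k\sim N(0,I_D)$ is independent of $\Phi_k$ and of the past. Then $W=\sum_k\sqrt{n_k/t}\,W_k$ is standard Gaussian. The vectors $(H_k^{1/2}-\sqrt{n_k}I)W_k$ are martingale differences, and $|\sqrt x-\sqrt n|\le|x-n|/\sqrt n$. Hence
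$$\mathbb E|\Phi^\top\xi-\sigma\sqrt t\,W|^2\le\sigma^2tD\,\Xi.$$

Put $v^\circ=\rho u+\nu_tW/\sqrt D$, and let $w\in\mathcal N_t$ be nearest to $(I-\Pi)v^\circ$. By (1),
$$\hat v_{a,w}-v^\circ=\frac{M\Phi^\top f^{\rm err}(\mathbf X)}t+\frac{M(\Phi^\top\xi-\sigma\sqrt t\,W)}t+(M-\Pi)\frac{\nu_tW}{\sqrt D}+\big(w-(I-\Pi)v^\circ\big).$$
We have $\|M\Phi^\top\|_{\rm op}^2\le2t$, $\|M\|_{\rm op}\le2$ and $\|M-\Pi\|_{\rm op}\le2\eta$. The first three terms therefore have expected norms at most $C\zeta$, $2\eta\nu_t$ and $2\eta\nu_t$. The last has norm at most $1/T+|v^\circ|\mathbf 1\{|v^\circ|>T\}$, whose expectation is at most $C/T$. ∎

### B.3. Proof of the upper bound in Theorem 4.7

Fix $f$ and its decomposition, and write $G=G_a$. Consider an epoch starting at $t_m$, and put $\nu=\nu_{t_m}$ and $\kappa=\Lambda^{-2}$. We claim that the best listed rule has expected one-round regret at most
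$$m_KL(\rho,\nu)+Cm_K\min(\rho,\nu)/\Lambda+\Lambda^{O(1)}\zeta. \tag{13}$$
Removing $f^{\rm err}$ changes the regret of any rule by at most $C\zeta$, so we may evaluate rules against $a+\rho u$. This already settles the case $\rho=0$.

**Case 1: $\nu>\Lambda\rho>0$.** Let $s=\rho/\Lambda$, and let $I$ maximize $a(X_i)+sZ_i$. Then $\mathbb Ea(X_I)\ge G(s)-m_Ks$. By (2) with $\lambda=-\kappa\rho$,
$$G(s)-\kappa\rho\,\mathbb Eu(X_I)\le G\big(\sqrt{s^2+\kappa^2\rho^2}\big)+\Lambda^{-4}\kappa\rho+C/T.$$
Since $\sqrt{s^2+\kappa^2\rho^2}-s\le\kappa\rho/\Lambda$, it follows that
$$\rho\,\mathbb Eu(X_I)\ge-Cm_K\rho/\Lambda-C\Lambda^2/T.$$
Again by (2), the best arm has expected reward at most $G(s)+m_K(\rho-s)+\Lambda^{-4}\rho+C/T$. The regret is thus at most $m_K\rho(1+C/\Lambda)+C\Lambda^2/T$. This gives (13), because $\rho\le L(\rho,\nu)+\rho/\Lambda$.

**Case 2: $\nu\le\Lambda\rho$.** Put $q=\rho^2/(\rho^2+\nu^2)$ and $z_1=\sqrt{1-q}$. Then $\sqrt q\ge1/(2\Lambda)$ and $\rho z_1\le\min(\rho,\nu)$. Take $W$ and $w$ from Lemma 4.4, and let $I$ maximize $(a+q\hat v_{a,w})(X_i)$.

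Let $\chi=\langle W,\phi\rangle/\sqrt D$, and define
$$g_z=a+\rho(q+zz_1)\,u+\rho\sqrt q\,(z_1-z)\,\chi,\qquad|z|\le1.$$
Then $g_{z_1}=a+\rho u$ is the reward, and $g_0=a+q(\rho u+\nu\chi)$ is the idealized index. The squares of the coefficients of $u$ and $\chi$ sum to $\rho^2(q+z^2)$.

Given the contexts, the variables $\chi(X_i)$ are standard Gaussian with correlations $Q_\ell(\langle X_i,X_j\rangle/d)$. The largest off-diagonal correlation in absolute value has expectation at most $C\Lambda^{\ell/2}D^{-1/2}$. By Gaussian comparison and (2), the convex function $F(z)=\mathbb E\max_ig_z(X_i)$ satisfies
$$\big|F(z)-G\big(\rho\sqrt{q+z^2}\big)\big|\le\omega:=C(\Lambda^{-4}\rho+1/T).$$

Put $\vartheta=m_K\rho/\Lambda+2\omega/\kappa$. Then
$$F(\pm\kappa)-F(0)\le\frac{m_K\rho\kappa^2}{2\sqrt q}+2\omega\le\kappa\vartheta.$$
Moreover,
$$F(z_1)-F(0)\le m_K\rho(1-\sqrt q)+z_1\vartheta=m_KL(\rho,\nu)+z_1\vartheta.$$
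For $z_1\le\kappa$, this follows from convexity. For $z_1>\kappa$, it follows from the Lipschitz bound on $G$ and $2\omega\le z_1\vartheta$.

The function $\bar F(z)=\mathbb Eg_z(X_I)$ is affine and lies below $F$. By Lemma 4.4 and hypercontractivity,
$$\bar F(0)\ge F(0)-\beta,\qquad\beta=C\Lambda^{\ell/2}(\eta\nu+\zeta).$$
Its slope $(\bar F(0)-\bar F(-\kappa))/\kappa$ is therefore at least $-\vartheta-\beta/\kappa$. The regret is
$$F(z_1)-\bar F(z_1)\le m_KL(\rho,\nu)+2z_1\vartheta+2\Lambda^2\beta.$$
Since $\rho z_1\le\min(\rho,\nu)$ and $\nu\le\Lambda\min(\rho,\nu)$, this proves (13).

**Summation.** A round $t$ of the epoch satisfies $t_m\le t-1\le(1+1/\Lambda)t_m$. Also,
$$\Big|\frac{\partial L(\rho,\nu_t)}{\partial\log t}\Big|\le\min(\rho,\nu_t).$$
We may thus replace $\nu$ by $\nu_{t-1}$ in (13), after increasing $C$. By (4), the error terms sum to $O(m_KT\varepsilon/\Lambda)$.

It remains to bound the cost of Select. We have $\log|\mathcal N_t|\le C\Lambda\dim\ker\Pi$. These nets are used only if $\nu_T\le\Lambda\bar\rho$, and in that case $\sigma^2D\le\Lambda^2T\varepsilon^2$. By Proposition 4.2, Lemma 4.4 and (4), every list $\mathcal P$ satisfies
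$$\mathbb E\log|\mathcal P|+\Lambda\le\Lambda^{O(1)-A/2}\,T\varepsilon^2.$$
Lemma 4.3 and Jensen's inequality bound the total cost over the $O(\Lambda^2)$ epochs by $\Lambda^{O(1)-A/4}T\varepsilon$. This is at most $T\varepsilon/\Lambda$ for large $A$.

We have shown that $r(t)\le m_KL(\rho,\nu_{t-1})+\delta_t$, with $\delta_t\ge0$ and $\sum_t\delta_t=O(m_KT\varepsilon/\Lambda)$. This gives the upper bound for every $\Delta$. ∎

### B.4. Proof of the lower bound in Theorem 4.7

Since $L(\rho,\nu_t)$ decreases in $t$, comparison with the integral gives
$$0\le\sum_{t=0}^{T-1}L(\rho,\nu_t)-T\nu_T\,\psi(\rho/\nu_T)\le\rho\le T\varepsilon/\Lambda\qquad(0<\rho\le\bar\rho). \tag{14}$$

Let $\rho_0>0$ attain the maximum in the theorem. If $\rho_0>\Lambda^2\varepsilon$, then $\varepsilon=\nu_T$. By (14) and $\psi(z)\le\operatorname{arsinh}(z)/z$, the maximum is then $O(m_KT\varepsilon/\Lambda)$, and there is nothing to prove.

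Otherwise, let $\rho=(1-\Lambda^{-3})\rho_0$ and draw $f\in V_\ell$ from $N(0,\rho^2I/D)$. Under any policy, the posterior after $t$ rounds is Gaussian with precision $D\rho^{-2}I+\sigma^{-2}\Phi^\top\Phi$. Since $\operatorname{tr}\Phi^\top\Phi=tD$, the posterior covariance has trace at least $(\rho^{-2}+\nu_t^{-2})^{-1}$. Hence the posterior mean $\hat f_t$ satisfies
$$\mathbb E\|\hat f_t\|_2\le\frac{\rho^2}{\sqrt{\rho^2+\nu_t^2}}.$$

Jensen's inequality, (8) and the Gaussian maximal inequality give
$$\mathbb E\|\hat f_t\|_*\le\mathbb E\|f\|_*\le C\rho/\sqrt d.$$
Also, $\mathbb E\|f\|_2\ge\rho(1-1/D)$. Applying (7) to both $f$ and $\hat f_t$, the Bayes regret in round $t+1$ is at least
$$\mathbb E\max_if(X_i)-\mathbb E\max_i\hat f_t(X_i)\ge m_KL(\rho,\nu_t)-\Lambda^{O(1)}\rho\,d^{-1/4}.$$

The event $f\notin\mathcal F$ has probability at most $\exp(-D\Lambda^{-6}/2)$, and the one-round regret given $f$ is at most $C\Lambda^{\ell/2}\|f\|_2$. Conditioning the prior on $\mathcal F$ therefore preserves this bound.

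Finally, $L(\rho,\nu)\ge L(\rho_0,\nu)-\Lambda^{-3}\rho_0$ and $\rho_0\le\Lambda^2\varepsilon$. Under the conditioned prior, the mean of $r(t+1)$ is thus at least $m_KL(\rho_0,\nu_t)-Cm_K\varepsilon/\Lambda$. Apply Jensen's inequality to $x\mapsto(x-\Delta)_+$ and sum over $t$. ∎

### B.5. Proof of Theorem 4.5 and Corollary 4.6

Set $\Delta=0$ in Theorem 4.7 and use (14). We have $T\nu_T=\sigma\sqrt{DT}$. The function $\psi$ is positive and bounded, with $\psi(z)\sim z$ as $z\to0$. The main term therefore has order $m_KT\varepsilon$, which makes the relative error $O(1/\Lambda)$.

In the corollary, Assumption 4.1(ii) holds when $c$ is small enough. The three cases follow from
$$\bar\rho/\nu_T\sim (B\,\ell!/\sigma)\sqrt{h_\ell T/d^{2\ell}}.\qquad∎$$

### B.6. Proof of Theorem 4.8

Draw $U\sim P$, and let
$$f(x)=\bar\rho\,\langle\phi(U),\phi(x)\rangle/\sqrt D=\bar\rho\sqrt D\,Q_\ell(\langle U,x\rangle/d).$$
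Then $f\in\mathcal F$.

The orthonormal polynomial $s\mapsto\sqrt DQ_\ell(s/\sqrt d)$ converges coefficientwise to the normalized Hermite polynomial, whose leading term is $s^\ell/\sqrt{\ell!}$. Since $K\to\infty$ and $\log K=o(d)$, we have $\max_i\langle U,X_i\rangle/\sqrt{2d\log K}\to1$ in probability. The negative part of $\max_if(X_i)$ has mean at most $\bar\rho$. Hence
$$\mathbb E\max_if(X_i)\ge(1-o(1))\,\bar\rho\,(2\log K)^{\ell/2}/\sqrt{\ell!}\,.$$
As $\mathcal R_0\sim\bar\rho\,T\sqrt{2\log K}$, it suffices to show that the policy earns at most $o(\bar\rho)$ per round on average over $U$. Exploration rounds earn zero.

Fix a later round and condition on all contexts. Arm $i$ is played when $\mathbf Y/\sigma$ lies in a convex set $C_i\subset\mathbb R^n$. Let $p_i(y)$ be the probability of $C_i$ under $N(y,I)$. The actual mean is $y=f(\mathbf X)/\sigma$. We ignore null cells.

Let $c_i$ be the centroid of $C_i$ under $N(0,I)$. Jensen's inequality gives $|c_i|^2\le2\log(1/p_i(0))$. The convolution $p_i$ of two log-concave functions is log-concave (Prékopa, 1973), and $\nabla\log p_i(0)=c_i$. Thus
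$$p_i(y)\le p_i(0)\,e^{\langle c_i,y\rangle}.$$

Put $\kappa=\max_i|\langle c_i,y\rangle|/|c_i|$, with $0/0=0$. If $\kappa\sqrt\Lambda\le1$, the total variation distance between $p(y)$ and $p(0)$ satisfies
$$\mathrm{TV}\le\kappa\sqrt\Lambda\sum_ip_i(0)\,e^{|c_i|/\sqrt\Lambda}\le\kappa\sqrt{e\Lambda}\sum_ip_i(0)^{1-1/\Lambda}\le C\kappa\sqrt\Lambda.$$
The final bound is trivial if $\kappa\sqrt\Lambda>1$.

As a function of $U$, each $\langle c_i,y\rangle/|c_i|$ lies in $V_\ell$ and has $L^2$ norm at most $\bar\rho\|\Phi\|_{\rm op}/(\sigma\sqrt D)$. The rows of $\Phi$ are independent and isotropic, with squared length $D$. The matrix Chernoff bound (Tropp, 2015) therefore gives $\mathbb E\|\Phi\|_{\rm op}^2\le C(n+D\log D)\le CT$. By hypercontractivity,
$$\mathbb E\,\mathrm{TV}\le\Lambda^{O(1)}\bar\rho/\nu_T\le\Lambda^{O(1)}(T/d^{2\ell})^{1/2}.$$

The probabilities $p(0)$ do not depend on $U$, so playing according to them earns zero on average. The policy therefore earns at most
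$$2\,\mathbb E\big[\mathrm{TV}\cdot\max_i|f(X_i)|\big]\le C\Lambda^{\ell/2}\bar\rho\,\sqrt{\mathbb E\,\mathrm{TV}}=o(\bar\rho),$$
provided $c$ is small enough. ∎

### B.7. Proof of Theorem 4.9

A common reward function is a special case, so Corollary 4.6(i) gives the lower bound.

For the upper bound, decompose each $f^{(i)}$ with parts $(a_i,\rho_i,u_i)$, and redefine $G(s)=\mathbb E\max_i\{a_i(X_i)+sZ_i\}$. Apply (10) one arm at a time, and then increase each Gaussian variance using Jensen's inequality. For $|\lambda|\le1$, this gives
$$\mathbb E\max_i\{a_i(X_i)+\lambda\rho_iu_i(X_i)+sZ_i\}\le G\big(\sqrt{\lambda^2\bar\rho^2+s^2}\big)+\Lambda^{-4}|\lambda|\bar\rho+C/T.$$
Case 1 of Appendix B.3 uses only this direction of (2). Hence the rule maximizing $a_i(X_i)+\bar\rho Z_i/\Lambda$ has one-round regret at most $(1+o(1))m_K\bar\rho$. There are at most $|\mathcal A|^K$ rules of this form.

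The value of rule $j$ is $\sum_i\pi_{j,i}f^{(i)}$, where $\pi_{j,i}$ is the law of $X_i$ restricted to the event that the rule plays arm $i$. In each phase of Select, apply Lemma B.1 to $(\pi_{j,i})_j$ separately for each $i$. In each round, draw $i$ uniformly, play a rule from the $i$-th mixture, and use $Kg_{j,i}(X_i)Y\mathbf 1\{I=i\}$ as the sample for rule $j$.

The bias and variance bounds of Appendix B.1 hold with constants depending on the fixed $K$. By (4), one run over all $T$ rounds costs at most
$$\Lambda^{O(1)}\big(\sqrt{Td^{\ell-1}}+T\zeta\big)=o(T\bar\rho).\qquad∎$$
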